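# Momentum as Delay: A Short Convergence Proof for Hierarchical Asynchronous Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

HALoS (Kim et al., 2025) trains language models across regions using two tiers of parameter servers, each with its own momentum. Its main theorem bounds the smallest expected squared gradient norm for a non-convex objective. We give a short proof, consisting of one error estimate and one descent inequality, that needs neither unbiased nor bounded gradients. The theorem is false as printed, so two repairs are required: the gradient bound $G$ must be normalized ($G\ge 27/64$ suffices), and the step size must reflect both momenta. With these repairs we prove a sharper bound that implies the printed inequality with its exact constants. Counterexamples show that neither repair can be dropped. When every local server advances between global steps, our step-size condition gives up at most an absolute constant factor.

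## 1. Introduction

Training across distant data centers is limited by slow links and uneven hardware. HALoS (Kim et al., 2025) responds by placing a local parameter server (LPS) in each region and a global parameter server (GPS) above them. The tiers run asynchronously and both apply momentum, so each global step mixes gradients of many ages.

The original analysis treats these effects separately. It estimates the error of the aggregated gradient and a remainder for the global momentum. It then inserts both into an inner-product bound and a second-moment bound, and finally simplifies the coefficients. We know of no other proof. Moreover, some of these steps are invalid in general (Section 3).

**Our Approach.** We treat momentum as a form of delay. After unrolling both buffers, a global step is a negative multiple of an *average* of old gradients. Each differs from the gradient at the new model by a fixed error plus at most $L$ times the distance traveled since. The descent inequality contains a negative squared-step term, which cancels the contribution of that distance.

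We make three contributions:

- We give a short, self-contained convergence proof for the HALoS recursion, using three of its five assumptions (Theorem 4.4).
- We deduce the inequality of Kim et al., with unchanged constants, under a normalization of $G$ and a corrected step-size condition.
- We show that the inequality fails if either repair is omitted (Proposition 4.5). The unrepaired statement therefore has no proof.

## 2. Related Work

**Momentum SGD.** The closest arguments concern a single momentum buffer. Défossez et al. (2022) unroll the buffer and compare old gradients with the current one through smoothness. Liu et al. (2020) control the deviation of the momentum average by past squared steps, within a Lyapunov function. We apply the same comparison to both buffers and the asynchrony at once. Wang and Johansson (2021) study step sizes confined to a band, as here, but their momentum results assume monotonicity within each stage.

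**Delayed and Biased Gradients.** Canceling delay errors against squared steps is classical (Bertsekas and Tsitsiklis, 1989; see also Lian et al., 2015; Wu et al., 2022). Our descent inequality is a variant of Lemma 2 of Li et al. (2021), expanded at the new iterate. The form of our bound, a decaying term plus an error floor, is familiar from biased SGD (Ajalloeian and Stich, 2020). These tools are not new, and we derive what we need from them below.

**Instability of Momentum.** Heavy-ball iterations can cycle on convex functions (Lessard et al., 2016; Goujaud et al., 2023), and periodic changes in the data can destabilize them (Banman et al., 2022). Our second counterexample is in this spirit, with the cycle driven by the step-size schedule.

## 3. Motivation

Let $F=\frac1N\sum_{i=1}^N F_i$ be the average loss of $N$ workers, let $\Theta_*$ minimize it, and put $\Delta=F(\Theta_0)-F(\Theta_*)$. Let $\beta_g,\beta_l\in(0,1)$ be the global and local momenta, and define

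$$
\gamma_g=1+\frac{\beta_g^2}{1-\beta_g},\qquad \mu_g=\frac{\beta_g^2}{(1-\beta_g)^2},
$$

with $\gamma_l,\mu_l$ defined likewise. The constants $L,\sigma,D_g,D_l,G$ measure smoothness, heterogeneity, staleness and gradient size (Section 4.2).

For step sizes $0<\eta_m\le\eta_t\le\eta_0$, the main theorem of Kim et al. asserts

$$
\begin{aligned}
\min_{1\le t\le T}\mathbb E\|\nabla F(\Theta_t)\|^2
\le{}&\frac{4\Delta}{\eta_mT}\Big(1+\frac1{1-\beta_g}\Big)\\
&+\frac{\eta_0}{\eta_m\beta_g^3}\Big(3+12L\eta_0+\frac{6L\eta_0}{(1-\beta_g)^2}\Big)B,
\end{aligned}\tag{1}
$$

where

$$
B=\frac{G\sigma^2}{(1-\beta_l)(1-\beta_g)}+L^2D_g^2+L^2D_l^2 .
$$

We take this explicit inequality as the claim. The accompanying $\mathcal O(\cdot)$ summary drops the summand $3$ and does not follow from it uniformly. Their proof adds the condition

$$
L\eta_0\le\frac{\gamma_g-\beta_g^2}{6\gamma_g^2}.\tag{2}
$$

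That proof bounds *squared* gradient norms by $G$, and later replaces a bound of size at least $3G$ by one of size at most $B$. When these comparisons are valid, that is, when $G^2\le G$ and $3G\le B$, inequality (1) is immediate for every step size, because $\|\nabla F\|^2\le G^2\le B$.

Outside this regime there are two obstacles. First, multiplying the losses by $c$ and the step sizes by $1/c$ leaves the iterates unchanged. Every term of (1) then scales as $c^2$, except the one containing $G\sigma^2$, which scales as $c^3$. Second, (2) ignores $\beta_l$, although local momentum both lengthens and delays the steps. Each obstacle leads to a counterexample.

## 4. Hierarchical Asynchronous Local SGD

### 4.1 Algorithm

We study the recursion by which Kim et al. formalize HALoS in their proof (their Appendix E). All models start at a fixed $\Theta_0$ and all buffers start at zero. Step sizes and timestamp maps are deterministic.

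1. **Local Parameter Servers.** At its $k$-th step, LPS $a\in\{1,\dots,M\}$ receives a gradient $g_{a,k}$ and merges a global model $\Theta_{lg(a,k)}$ with weight $\alpha$:

$$
\begin{aligned}
m_{a,k+1}&=\beta_l m_{a,k}+g_{a,k},\qquad u_{a,k}=(1-\beta_l)g_{a,k}+\beta_l m_{a,k+1},\\
\theta_{a,k+1}&=(1-\alpha)\theta_{a,k}+\alpha\Theta_{lg(a,k)}-\eta_k u_{a,k}.
\end{aligned}\tag{3}
$$

2. **Global Parameter Server.** Let the nondecreasing map $\tau_a(t)$, written $gl(t)$ by Kim et al., give the local time of LPS $a$ at global time $t$. Then

$$
\begin{aligned}
v_t&=\frac1M\sum_{a=1}^M u_{a,\tau_a(t)},\qquad m_{t+1}=\beta_g m_t+v_t,\\
\Theta_{t+1}&=\Theta_t-\eta_t\big[(1-\beta_g)v_t+\beta_g m_{t+1}\big].
\end{aligned}\tag{4}
$$

Let $R$ be the largest number of global steps during which some $\tau_a$ keeps one value. Thus $R=1$ if every LPS advances between consecutive global steps.

### 4.2 Convergence Analysis

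We use three assumptions of Kim et al. They state the last one in words, and we give it a precise form. Write $y_{a,k}$ for the possibly stale model at which $g_{a,k}$ was computed. The choice $y_{a,k}=\theta_{a,k}$ gives their recursion literally.

**Assumption 4.1 ($L$-smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded heterogeneity).** $\mathbb E\|g_{a,k}-\nabla F(y_{a,k})\|^2\le\sigma^2$.

**Assumption 4.3 (Bounded staleness).** $\|y_{a,k}-\theta_{a,k}\|\le D_l$ and $\|\theta_{a,k}-\Theta_s\|\le D_g$, where $s$ is the first global time with $\tau_a(s)\ge k$.

Their other two assumptions are that worker gradients are unbiased with bounded variance, and that $\|\nabla F_i\|\le G$. Our proof uses neither, while our counterexamples satisfy all five.

The admissible step size is governed by

$$
A=\mu_g\gamma_l+R\gamma_g(\gamma_l+\mu_l),\tag{5}
$$

which bounds the sum of weight times age over the gradients in one global step.

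**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold, that $0<\eta_m\le\eta_t\le\eta_0$, and that*

$$
L\eta_0A\le\tfrac38.\tag{6}
$$

*Then*

$$
\min_{1\le t\le T}\mathbb E\|\nabla F(\Theta_t)\|^2\le\frac{2\Delta}{\eta_mT}+\frac43\,(\sigma+LD_g+LD_l)^2.\tag{7}
$$

*In particular, (1) holds whenever $G\ge27/64$.*

The proof is in Appendix A. Since $G$ is only an upper bound, one may always replace it by $\max\{G,27/64\}$. The next result, proved in Appendix B, explains why the two repairs are present. The theorem does not depend on it.

**Proposition 4.5.** *In each case below there is a convex instance with $R=1$ that satisfies all five assumptions and (2), yet violates (1) for all large $T$.*

*(a) Condition (6) holds, but $G$ is small.*

*(b) $G=13$, $\sigma=0$ and $L\eta_0A\le C$. Here $C$ is an absolute constant, and $(\beta_g,\beta_l)$ is any pair with $\max\{\gamma_g,\gamma_l\}\ge C$.*

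**Influence of momentum.** Momentum enters Theorem 4.4 only through the step size. In particular, the factors $\beta_g^{-3}$ and $\eta_0/\eta_m$ in (1) are unnecessary under (6).

For $R=1$, condition (6) gives up at most an absolute factor. If $\max\{\gamma_g,\gamma_l\}\ge C$, part (b) shows that $3/8$ cannot be raised to $C$. Otherwise $A$ is bounded, and (6) is within a constant factor of (2).

For example, take $R=1$ and $\beta_g=0.5$. If $\beta_l\le0.4$, then (6) admits every step size that (2) does. At $\beta_l=0.9$ its limit is about 36 times smaller, and we do not decide (1) between the two limits. We also do not claim optimality in $R$ or for monotone schedules.

**Influence of heterogeneity and staleness.** These enter (7) only through the sum $\sigma+LD_g+LD_l$. Under our assumptions, small step sizes cannot remove the resulting floor. For $F(x)=Lx^2/2$, $\Theta_0=D_l$ and exact gradients at $y_{a,k}=\theta_{a,k}-D_l$, no model ever moves, and the squared gradient remains $L^2D_l^2$.

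## 5. Conclusion

Viewing both momentum buffers as delays reduces the analysis of HALoS to one error estimate and one descent inequality. This yields the printed bound, and a sharper one, after two repairs that counterexamples show cannot be omitted.

## A. Proof of Theorem 4.4

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $\varepsilon=\sigma+LD_g+LD_l$ and $\kappa=L\eta_0A$. Let $\delta_t=\Theta_{t+1}-\Theta_t$, with $\delta_t=0$ for $t<0$.

**Unrolling.** The bracket in (4) equals $v_t+\beta_g^2m_t=\sum_{i=0}^tp_iv_{t-i}$, where $p=(1,\beta_g^2,\beta_g^3,\dots)$. The same identity holds for $u_{a,k}$ with $q=(1,\beta_l^2,\beta_l^3,\dots)$. Hence

$$
\delta_t=-\eta_t\sum_{a=1}^M\sum_{i=0}^t\sum_{j=0}^{\tau_a(t-i)}\frac{p_iq_j}{M}\,g_{a,\tau_a(t-i)-j}.\tag{8}
$$

Put $n_{ij}=i+R(j+1)$. Since $\sum_i p_i=\gamma_g$ and $\sum_i ip_i=\mu_g$, and likewise for $q$, we have $\sum_{i,j\ge0}p_iq_jn_{ij}=A$.

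Let $S_t$ be the sum of the weights $p_iq_j/M$ in (8), and let $h_t=\eta_tS_t$. The range of summation grows with $t$, so $1\le S_0\le S_1\le\dots\le A$.

**The error estimate.** Consider a gradient $g_{a,k}$ in (8), with $k=\tau_a(t-i)-j$, and take $s\le t-i$ as in Assumption 4.3. The three assumptions give $\|g_{a,k}-\nabla F(\Theta_s)\|_{L^2}\le\varepsilon$. By induction, all iterates therefore have finite second moments.

On $\{s,\dots,t-i\}$, the map $\tau_a$ takes at most $j+1$ values, each at most $R$ times. Thus $t+1-s\le n_{ij}$, and

$$
\|g_{a,k}-\nabla F(\Theta_{t+1})\|_{L^2}\le\varepsilon+L\sum_{0\le r<n_{ij}}\|\delta_{t-r}\|_{L^2}.
$$

Summing with the weights in (8), the error $e_t=\delta_t+h_t\nabla F(\Theta_{t+1})$ satisfies

$$
\|e_t\|_{L^2}\le h_t\varepsilon+L\eta_t\sum_{r=0}^t c_r\|\delta_{t-r}\|_{L^2},
\qquad c_r=\sum_{i,j:\ n_{ij}>r}p_iq_j,\qquad\sum_{r\ge0}c_r=A.
$$

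Set $K_t=\mathbb E\|\delta_t\|^2/h_t$. Square the last inequality using $(x+y)^2\le\frac43x^2+4y^2$ and Cauchy–Schwarz. Since $\eta_t^2/h_t=\eta_t/S_t\le\eta_0^2/h_{t-r}$, we obtain

$$
\frac{\mathbb E\|e_t\|^2}{h_t}\le\frac43h_t\varepsilon^2+4L^2\eta_0^2A\sum_{r=0}^tc_rK_{t-r}.\tag{9}
$$

**The descent inequality.** Smoothness at $\Theta_{t+1}$ and the definition of $e_t$ give

$$
\begin{aligned}
2\big(F(\Theta_{t+1})-F(\Theta_t)\big)
&\le2\langle\nabla F(\Theta_{t+1}),\delta_t\rangle+L\|\delta_t\|^2\\
&=\frac{\|e_t\|^2}{h_t}-h_t\|\nabla F(\Theta_{t+1})\|^2-(1-Lh_t)\frac{\|\delta_t\|^2}{h_t}.
\end{aligned}
$$

Take expectations and sum over $0\le t<T$. Using (9), $\sum_rc_r=A$ and $Lh_t\le\kappa$, we get

$$
\sum_th_t\,\mathbb E\|\nabla F(\Theta_{t+1})\|^2\le2\Delta+\frac43\varepsilon^2\sum_th_t-(1-\kappa-4\kappa^2)\sum_tK_t .
$$

For $\kappa\le3/8$ we have $1-\kappa-4\kappa^2>0$. Dividing by $\sum_th_t\ge\eta_mT$ proves (7).

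**Recovering (1).** The first term of (7) is at most that of (1). Since $\frac19+\frac49+\frac49=1$, Cauchy–Schwarz gives

$$
\tfrac43\varepsilon^2\le12\sigma^2+3L^2D_g^2+3L^2D_l^2\le 3B/\beta_g^3 ,
$$

where the last step uses $\beta_g^3(1-\beta_g)\le27/256\le G/4$. The right side is at most the second term of (1). ∎

## B. Proof of Proposition 4.5

Both instances have $N=M=1$, $\alpha=1$, identity timestamp maps and $y_t=\theta_t$. Thus $R=1$ and $D_l=0$. Write $\Gamma=\gamma_g\gamma_l$ and $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$.

Subtracting (4) from (3) gives $\theta_{t+1}-\Theta_{t+1}=\eta_t\beta_g^2m_t$. If $\|g_t\|\le G$ for all $t$, then $\|m_t\|\le G\gamma_l/(1-\beta_g)$. As $1/(1-\beta_g)\le2\gamma_g$, Assumption 4.3 holds with

$$
D_g=2\beta_g^2\eta_0G\Gamma.\tag{10}
$$

All constants in $\mathcal O(\cdot)$ below are absolute.

### B.1 The normalization of $G$

Let $\beta_g=\beta_l=\beta$ be small and put $c=\beta^4$. Take

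$$
F'(x)=c\operatorname{clip}(x),\qquad g_t=F'(\theta_t)+c\,\xi_t,\qquad\eta_t=\frac1{8c},\qquad\Theta_0=1,
$$

where the $\xi_t$ are independent uniform signs. Then $L=\sigma=c$, $G=2c$ and $D_g=\mathcal O(\beta^2)$. As $\beta\to0$, we have $A\to1$ and the right side of (2) tends to $1/6$. So $L\eta_0=1/8$ satisfies both (2) and (6).

The newest gradient in (8) has weight $1$. Hence $\Theta_{t+1}=Z_t-\xi_t/8$, where $Z_t$ depends only on earlier signs. It follows that $|\Theta_{t+1}|\ge1/8$ with probability at least $1/2$, so the left side of (1) is at least $c^2/128$ for every $T$.

The second term of (1) is $\mathcal O\big(\beta^{-3}(c^3+c^2\beta^4)\big)=\mathcal O(\beta c^2)$, and the first tends to zero as $T\to\infty$. Therefore (1) fails for small $\beta$ and all large $T$. ∎

### B.2 The step-size condition

**The objective.** Use exact gradients of $F(x_1,x_2)=f_+(x_1)+f_-(x_2)$, where

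$$
f_\pm'(x)=5\operatorname{clip}(x/5)+4\operatorname{clip}(x\mp2).
$$

This function is convex and minimized at $(8/5,-8/5)$. We may take $L=5$, $G=13$ and $\sigma=0$. With $b=(4,4)$, it has two properties:

- **(P1)** If $\|z\mp b\|_\infty\le1$, then $z-\nabla F(z)=\mp b$.
- **(P2)** If $x_1-x_2\le2$, then $\|\nabla F(x)\|\ge3$. Indeed, either $x_1\le1$ and $f_+'(x_1)\le-3$, or $x_2\ge-1$ and $f_-'(x_2)\ge3$.

**The schedule.** Let $\rho>0$ be a small constant, and suppose $n=\max\{\gamma_g,\gamma_l\}\ge\rho^{-2}$. Put $P=\lceil n/\rho\rceil$ and $Q=\lceil\rho n\rceil$. Starting from $\Theta_0=b$, repeat a block of $P$ slow steps of size $\eta_m=\rho/(\Gamma P)$ followed by $Q$ fast steps of size $\eta_0=1/(\Gamma Q)$. To agree with the notation, the very first slow step has size $\eta_0$ instead.

By (8), $\delta_t=-\eta_t\sum_{j=0}^tw_j\nabla F(\theta_{t-j})$, where $w$ is the convolution of $p$ and $q$. Since $p_i,q_j\le1$, $\mu_g\le\gamma_g^2$ and $\mu_l\le\gamma_l^2$,

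$$
\sum_jw_j=\Gamma,\qquad w_j\le\min\{\gamma_g,\gamma_l\}=\frac\Gamma n,\qquad\sum_jjw_j\le2\Gamma n .
$$

The ages $j\notin[Q,P]$ thus carry total weight at most $Q\Gamma/n+2\Gamma n/P\le4\rho\Gamma$.

**The trajectory.** Suppose a block starts at $z$. Its slow steps move $\Theta$ by at most $G(\rho+1/Q)=\mathcal O(\rho)$, and (10) gives $D_g=\mathcal O(\rho)$. Every gradient computed in the slow phase is therefore $\nabla F(z)+\mathcal O(\rho)$.

At each fast step, all gradients with ages in $[Q,P]$ come from that slow phase. Hence $\delta_t=-(\nabla F(z)+\mathcal O(\rho))/Q$, and after $r\le Q$ fast steps the model is at

$$
z-\frac rQ\nabla F(z)+\mathcal O(\rho).
$$

Fix $\rho$ so that the position errors in both phases have norm at most $1/2$. By (P1) and induction, every block starts within $1/2$ of $\pm b$, and every iterate lies within distance $1$ of the diagonal. By (P2), $\|\nabla F(\Theta_t)\|^2\ge9$ for all $t$.

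**The bound.** With $\rho$ fixed, we have

$$
\frac{\eta_0}{\eta_m}=\mathcal O(1),\qquad\frac{\eta_0}{(1-\beta_g)^2}=\mathcal O\Big(\frac{\gamma_g^2}{\Gamma n}\Big)=\mathcal O(1),\qquad B=L^2D_g^2=\mathcal O\Big(\frac{\beta_g^4}{n^2}\Big).
$$

The second term of (1) is thus $\mathcal O(n^{-2})$. Once $n$ exceeds an absolute constant, (1) fails for all large $T$.

Finally, $A=\sum_j(j+1)w_j\le3\Gamma n$, so $L\eta_0A\le15/\rho$. Since $\gamma_g\ge2\beta_g^2$, the right side of (2) is at least $1/(12\gamma_g)$, whereas $L\eta_0\le5/(\rho n\gamma_g)$. Thus (2) holds for $n\ge60/\rho$. Taking $C$ large enough proves part (b). ∎
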